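# Exponential-family embedding from two reads per cell, with application to cell developmental trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-family embeddings such as the eSVD of Lin, Lei and Roeder assign a latent vector to each of $n$ cells and $p$ genes. Existing approaches need either a growing amount of information per cell or a parametric model for the distribution of the cells. We show that the gene embedding needs neither: two reads per cell suffice. For compactly supported cell distributions, we determine exactly when the law of a pair of reads identifies the gene vectors up to an affine map. The only exceptions are distributions of a binomial type, and no connected trajectory spanning the latent space is among them. We then give a polynomial-time estimator with mean squared error $O(p/n)$ when $n\ge p\log^3p$. Up to a constant, no allocation of the same number of reads does better, even if the position of every cell is revealed.

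We apply the result to piecewise-linear developmental trajectories. The lines carrying the branches, and the points where branches meet, are recovered at the same rate up to logarithmic factors, although no individual cell can be located.

Keywords: *gene expression, sequencing depth, incidental parameters, identifiability, random dot product model*

## 1 Introduction

A single-cell experiment spreads a fixed budget of reads over its cells, and the resulting counts are usually embedded in a low-dimensional space before further analysis. The eSVD of Lin et al. (2020) does this with a random dot product model. Each count follows an exponential family whose natural parameter is the inner product of a cell vector, drawn from a distribution $G$, and a gene vector, drawn from a distribution $H$. The distribution $G$ is left unspecified because its shape, for example a branching trajectory, is what the scientist wants to discover. The theory for this method first estimates the whole matrix of natural parameters and then factorizes it. It therefore applies only when a typical cell is measured precisely.

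In this article we ask how much information per cell the embedding really requires. One read is useless, since its law can be absorbed by the baseline abundances of the genes. With two reads, the data are a table counting how often two genes occur in the same cell. Section 2 explains why the usual factorizations of this table do not solve the problem. Section 3 gives the model and reviews related work, and Section 4 describes our estimator.

Section 5 contains the results. Theorem 5.1 characterizes the cell distributions for which two reads identify the embedding. Theorem 5.2 shows that the embedding can then be estimated in polynomial time with mean squared error $O(p/n)$, and Proposition 5.3 shows that deeper sequencing of fewer cells cannot improve this order. Corollary 5.4 treats trajectories, whose estimation Lin et al. (2020) left outside their theory. Section 6 discusses limitations, and the proofs are in Appendix A.

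## 2 Preliminary analysis

Give gene $j$ a baseline $b_j\in\mathbb R$ and a vector $Y_j\in\mathbb R^k$. As we derive in Section 3, two reads from one cell fall on genes $j\ne j'$ with probability proportional to

$$S_{jj'}=e^{b_j+b_{j'}}M(Y_j+Y_{j'}),\qquad M(u)=\int e^{u^\top x}\,d\mu(x),\tag{2.1}$$

where $\mu$ is a reweighted version of $G$. Write $K=\log M$.

If $\mu$ is Gaussian, then $K$ is quadratic, so $\log S$ is a sum of row effects, column effects and a bilinear form in the gene vectors. Centering $\log S$ and taking an SVD recovers the embedding. This representation requires $\nabla^2K$ to be constant, which holds only for Gaussian $\mu$. For a trajectory, $K$ is an unknown nonlinear function, and its effect must be separated from a nonlinear distortion of the gene vectors.

Sometimes the two cannot be separated. Take $k=1$ and two cell types, $\mu=(\delta_0+\delta_1)/2$. Then $S_{jj'}=w_j^\top w_{j'}/2$ with $w_j=e^{b_j}(1,e^{Y_j})$. Rotating all the $w_j$ through a small angle preserves $S$ and changes the $Y_j$ nonlinearly. We will see that this example and its binomial relatives are the only obstructions.

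## 3 Statistical model and background

### 3.1 Statistical model and estimation strategy

We use the model of Lin et al. (2020) for counts, adding gene baselines and library-size effects $s_i$. The pairs $(s_i,X_i)$ are i.i.d. with $X_i\sim G$, and the $Y_j$ are i.i.d. from $H$. Given these, the counts are independent with

$$\mathbb P(A_{ij}=a)=h_j(a)e^{a\theta_{ij}-g_j(\theta_{ij})},\qquad \theta_{ij}=s_i+b_j+X_i^\top Y_j,$$

where $h_j(0),h_j(1)>0$. The form (2.1) arises in two ways.

- **Poisson counts at any depth.** Given their number, the reads of cell $i$ are independent and fall on gene $j$ with probability $e^{b_j+X_i^\top Y_j}/\{pZ(X_i)\}$, where $Z(x)=p^{-1}\sum_je^{b_j+x^\top Y_j}$. Keep two reads per cell, and discard the cell if they fall on the same gene. This gives (2.1) with $d\mu\propto Z^{-2}dG$, where $G$ refers to the cells with at least two reads.
- **Arbitrary, unknown families.** The conditional probability that cell $i$ consists of one read of $j$ and one of $j'$ equals its conditional probability of being empty, times $e^{\theta_{ij}+\theta_{ij'}}h_j(1)h_{j'}(1)/\{h_j(0)h_{j'}(0)\}$. Cells with exactly two reads on distinct genes therefore follow (2.1), with $h_j(1)/h_j(0)$ absorbed into $e^{b_j}$. This includes negative binomial counts with gene-specific dispersions.

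We accordingly observe $n$ independent unordered pairs of distinct genes with

$$\mathbb P(\{j,j'\})=S_{jj'}\Big/\binom p2 .\tag{3.1}$$

Here $\mu$ is a probability measure, and the normalizing constant is absorbed into the baselines. Our strategy is to fit $(b,Y,M)$ to these pairs without estimating any $X_i$.

Let $v(y)=By+c$ be an invertible affine map and $\ell$ an affine function. The matrix $S$ is unchanged by the *reparameterization*

$$Y_j^*=v(Y_j),\quad b_j^*=b_j+\ell(Y_j),\quad M(y+y')=e^{\ell(y)+\ell(y')}M^*\big(v(y)+v(y')\big).\tag{3.2}$$

The function $M^*$ is the Laplace transform of a finite measure $\mu^*$. This measure is the image of $\mu$ under $x\mapsto B^{-\top}(x-\nabla\ell)$, multiplied by a positive exponential weight. We call the reparameterization *$C$-bounded* if the coefficients of $v$, $v^{-1}$ and $\ell$ are at most $C$ in absolute value.

### 3.2 Relation to other work modeling single-cell data

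The eSVD and GLM-PCA (Townes et al., 2019) estimate the cell and gene vectors jointly, following Collins et al. (2002). At bounded depth this is an incidental parameter problem (Neyman and Scott, 1948). Chiquet et al. (2018) avoid it by taking $G$ to be Gaussian. Liu et al. (2018) correct second moments for sampling noise, but their low-rank structure is on the scale of the means. Kenney et al. (2019) work on the logarithmic scale using an approximately unbiased transformation. Heimberg et al. (2016) and Zhang et al. (2020) make the case for shallow sequencing when estimating principal components and gene-level distributions. Our results make that case for the nonlinear embedding.

### 3.3 Matrix factorization

Theory for generalized factor models, from Chen et al. (2020) to the sparse-sampling results of Huang and Gu (2026), lets the information in each row diverge. So do higher-order corrections for incidental parameters, which handle $n=o(T^q)$ rows with $T$ observations each (Bonhomme et al., 2026). Cui and Xu (2026) allow an unrestricted latent distribution for binary responses. They bound the identification ambiguity by using a subject's many responses to localize its latent vector.

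Two observations per row have been studied under other structures. Cao et al. (2023) treat linear low-rank models, and Huang et al. (2018) estimate low-rank co-occurrence matrices. Topic models are identified from pairs under an anchor-word condition (Arora et al., 2012). The closest model to (2.1) is the word model of Arora et al. (2016), where isotropy assumptions make the log co-occurrence matrix approximately bilinear. We know of no earlier identification result or rate for (2.1) with $\mu$ unknown.

Several ideas in our proofs are borrowed. Treating equality of kernels as an isometry between families of vectors goes back to Calabi (1953). Deducing that a function is an exponential polynomial from the finite-dimensional span of its translates is the method of Levi-Civita (1913). The compactness argument in Lemma A.5 resembles those used for additive models (Breiman and Friedman, 1985). Reading an algebraic set from the kernel of a moment matrix is standard; see Pauwels et al. (2021).

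## 4 Method: embedding from pairs of reads

The inputs are the dimension $k$, a bound $R\ge1$ on the parameters, and a small constant $\rho\le1$. For $p\times p$ matrices, let $\langle V,W\rangle=p^{-2}\sum_{j\ne j'}V_{jj'}W_{jj'}$, with norm $\|\cdot\|$. For an array $z=(z_1,\dots,z_p)$, let $|z|_p^2=p^{-1}\sum_j|z_j|^2$. For $\omega=(b,Y,M)$, let $S(\omega)$ be the matrix (2.1), including its diagonal.

Take two disjoint subsamples whose sizes are independent Poisson$(n/4)$ variables. This is possible with probability tending to one. Put $\lambda=n/\{2p(p-1)\}$, and let $\hat S^{(a)}_{jj'}$ be the count of $\{j,j'\}$ in subsample $a$ divided by $\lambda$, with zero diagonal. The counts are independent Poisson$(\lambda S_{jj'})$ variables.

### 4.1 Initialization

Let $\epsilon=1/\log\log p$.

1. Compute the best rank-$\lceil\log p\rceil$ approximation of $\hat S^{(1)}$ and clip its entries to $[0,e^{2R+2kR^2}]$. Call the result $\tilde S$.
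2. For each $j$, let $\check S_j$ be the vector closest to the column $\hat S^{(2)}_{\cdot j}$ among the vectors $c\,\tilde S_{\cdot l}$ with $c\in[0,e^{2R}]$ and $l\le p$.
3. Choose a maximal $4\epsilon$-separated subset of the $\check S_j$, in the norm $|\cdot|_p$, as centers. Group the genes by their nearest center.
4. Minimize $\max_j|S(\omega)_{\cdot j}-\check S_j|_p$ by exhaustive search over the following candidates. Genes in one group share a value $(b_j,Y_j)$ from an $\epsilon$-grid of $[-R,R]^{k+1}$. The probability measure is supported on an $\epsilon$-grid of $[-R,R]^k$, with weights that are multiples of $1/\lceil\epsilon^{-k-1}\rceil$.

Call the result $(b^0,Y^0,\mu^0)$, and let $M^0$ be the Laplace transform of $\mu^0$.

### 4.2 Refinement

Let $D=\lceil\log n\rceil$. For a power series $f=\sum_\gamma c_\gamma u^\gamma$, let $f_D$ be its truncation at degree $D$, and set $\|f\|_{\rm a}=\sum_\gamma|c_\gamma|(4R+4)^{|\gamma|}$. Write $z_j=(b_j,Y_j)$. Let $\mathcal T$ be the polytope of all $\omega=(b,Y,f)$, with $f$ a polynomial of degree at most $D$, such that

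$$\max_j|z_j-z^0_j|_\infty\le\rho,\qquad\|f-M^0_D\|_{\rm a}\le\rho,\qquad\sum_j(z_j-z_j^0)\,(1,Y_j^{0\top})=0.\tag{4.1}$$

The estimate $\hat\omega=(\hat b,\hat Y,\hat M)$ is any approximately stationary point of $\|\hat S^{(2)}-S(\omega)\|^2$ on $\mathcal T$. Writing $dS$ for the derivative, this means

$$\big\langle\hat S^{(2)}-S(\hat\omega),\ dS(\hat\omega)[\omega-\hat\omega]\big\rangle\le1/n\quad\text{for all }\omega\in\mathcal T.\tag{4.2}$$

**Remarks about algorithmic design.** The last constraint in (4.1) removes the invariance (3.2). On $\mathcal T$, the loss varies by $O(1)$, and its second derivative along any segment is $O(1)$. Whenever (4.2) fails, a Frank–Wolfe step therefore lowers the loss by at least $c/n^2$, so $O(n^2)$ linear programs suffice. Lemma A.4 shows that the search in Step 4 has only $p^{o(1)}$ candidates.

## 5 Statistical theory

We begin with identifiability.

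**Definition.** A compactly supported finite measure $\mu$ on $\mathbb R^k$ is *of binomial type* if there are a nonzero $\alpha\in\mathbb R^k$ and nonzero affine functions $\ell_1,\ell_2$ such that the signed measure $\ell_1\mu$, translated by $\alpha$, equals $\ell_2\mu$. It is *regular* if it is not of binomial type and is not supported on a hyperplane.

The name comes from the identity $\pi(N-x)\mu\{x\}=(1-\pi)(x+1)\mu\{x+1\}$ for the Binomial$(N,\pi)$ law. The condition is very restrictive. If $x\in\operatorname{supp}\mu$ and $\ell_1(x)\ne0$, then $x+\alpha\in\operatorname{supp}\mu$. The support is bounded, so each of its points reaches $\{\ell_1=0\}$ after a bounded number of such steps. A measure of binomial type therefore lives on finitely many parallel hyperplanes. In particular, *a compactly supported measure whose support is connected and lies in no hyperplane is regular*.

**Theorem 5.1** (Identifiability). *Let $O\subset\mathbb R^k$ be nonempty, bounded, open and convex. Let $\mu,\mu'$ be compactly supported finite measures on $\mathbb R^k$ with Laplace transforms $M,M'$, and suppose that $\mu$ is not supported on a hyperplane. Consider arbitrary maps $v:O\to\mathbb R^k$ and $\ell:O\to\mathbb R$ satisfying*

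$$M(y+y')=e^{\ell(y)+\ell(y')}M'\big(v(y)+v(y')\big),\qquad y,y'\in O.\tag{5.1}$$

*If $\mu$ is not of binomial type, then $v$ and $\ell$ are affine and $v$ is invertible. If $\mu$ is of binomial type, then (5.1) has a solution with $\mu'=\mu$ in which $v$ is not affine.*

Our rate requires the following assumptions.

**Assumption 5.1** (Genes). *The distribution $H$ is supported on a compact convex set $U\subset[-R,R]^k$ and has a density between $1/R$ and $R$ there. The baselines satisfy $|b_j|\le R$ and are otherwise arbitrary.*

**Assumption 5.2** (Cells). *The measure $\mu$, which may depend on the genes, belongs to a fixed weakly compact set $\mathcal M$ of regular probability measures on $[-R,R]^k$.*

**Assumption 5.3** (Sample size). *The dimension $k$ is fixed, $p\to\infty$, $n\ge p\log^3p$ and $\log n\le p^{o(1)}$.*

Suppose the support of $G$ is a connected subset of $[-R,R]^k$ lying in no hyperplane. Then the probability measures whose density with respect to $G$ lies between two fixed positive constants form such a set $\mathcal M$. This covers the Poisson design of Section 3.1, because $Z$ is bounded above and below.

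**Theorem 5.2** (Rate). *Under model (3.1) and Assumptions 5.1–5.3, there are constants $\rho_0,C>0$, depending only on $(k,R,H,\mathcal M)$, with the following property. For each fixed $\rho\in(0,\rho_0]$, with probability tending to one, the method of Section 4 runs in time polynomial in $n$ and*

$$\frac1p\sum_{j=1}^p\Big(|\hat Y_j-Y^*_j|^2+|\hat b_j-b_j^*|^2\Big)\le C\,\frac pn$$

*for some $C$-bounded reparameterization (3.2) of the true parameters.*

**Discussion of optimality.** The bound is of the order of the reciprocal of the average number of reads per gene. It has no term for the uncertainty about the cells or about their distribution. The next result shows that this order cannot be improved at any depth.

**Proposition 5.3.** *Let Assumption 5.1 hold, $p\to\infty$ and $N/p\to\infty$. Suppose there are $N$ independent reads, the $i$th falling on gene $j$ with probability proportional to $\exp(b_j+x_i^\top Y_j)$, where the $b_j$ and the $x_i\in[-R,R]^k$ are fixed and known. There is $c>0$ such that, for large $p$, every estimator satisfies*

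$$\mathbb P\Big(\inf_{v\ \mathrm{affine}}\ \frac1p\sum_j|v(\hat Y_j)-Y_j|^2\ge c\,\frac pN\Big)\ge\frac12 .$$

**Application to developmental trajectories.** Suppose $k\ge2$ and the support of $G$ is a connected finite union of nondegenerate segments that lies in no hyperplane. Such sets form the backbone of the simulations in Lin et al. (2020). Suppose the segments lie on $q\le r$ distinct lines, with $r$ known, and set

$$\varepsilon_n=(p/n)^{1/2}(\log n)^{2k+4r+1}.$$

Let $\phi(x)$ be the vector of monomials of degree at most $r$, and let $u_0=2p^{-1}\sum_j\hat Y_j$. Form the matrix with entries $\partial^{\gamma+\gamma'}\hat M(u_0)$ for $|\gamma|,|\gamma'|\le r$. Let $\hat P$ project onto its eigenvectors with eigenvalue at most $\varepsilon_n$.

Let $\mathbb B$ be the ball of radius $\sqrt kR+1$ about the origin. Accept a line if it meets $\mathbb B$ and $|\hat P\phi(x)|\le\varepsilon_n$ at all of its points in $2\mathbb B$. Compare lines by the Hausdorff distance between their parts in $2\mathbb B$, and output a maximal $\sqrt{\varepsilon_n}$-separated family of accepted lines.

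**Corollary 5.4.** *In the setting of Theorem 5.2, suppose that $G$ is as above, that $d\mu/dG$ lies between fixed positive constants, and that $\varepsilon_n\to0$. With probability tending to one, the output consists of exactly $q$ lines, one within $C\varepsilon_n$ of each line carrying $\operatorname{supp}\mu^*$. Each point where two non-collinear segments meet is within $C\varepsilon_n$ of the closest points of the corresponding estimated lines. Here $C$ may also depend on $G$, $r$ and the bounds on $d\mu/dG$.*

## 6 Discussion

In this article we showed that, up to constants, the attainable accuracy of the gene embedding depends only on the total number of reads, provided each cell has at least two. The reason is that the pair probabilities depend on the gene vectors through their sum. Apart from the binomial exceptions, no nonlinear change of coordinates preserves this structure.

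The results have limits. The constants come from compactness and are not explicit, and the initialization is designed for the proof rather than for practice. We assume a known latent dimension, bounded parameters, and gene vectors that fill a convex set. Corollary 5.4 gives no rate for the free ends of the branches or for the distribution of cells along them. Natural next questions concern sub-Gaussian latent vectors, clustered gene vectors, and the way the optimal constant depends on the depth.

## References

- Arora, S., Ge, R., and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.
- Arora, S., Li, Y., Liang, Y., Ma, T., and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. *Transactions of the ACL*, 4.
- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44.
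- Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*, 80.
- Calabi, E. (1953). Isometric imbedding of complex manifolds. *Annals of Mathematics*, 58.
- Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*.
- Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. *JASA*, 115.
- Chiquet, J., Mariadassou, M., and Robin, S. (2018). Variational inference for probabilistic Poisson PCA. *Annals of Applied Statistics*, 12.
- Collins, M., Dasgupta, S., and Schapire, R. E. (2002). A generalization of principal components analysis to the exponential family. *NeurIPS*.
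- Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
- Heimberg, G., Bhatnagar, R., El-Samad, H., and Thomson, M. (2016). Low dimensionality in gene expression data enables the accurate extraction of transcriptional programs from shallow sequencing. *Cell Systems*, 2.
- Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
- Huang, Q., Kakade, S. M., Kong, W., and Valiant, G. (2018). Recovering structured probability matrices. *ITCS*.
- Kenney, T., Huang, T., and Gu, H. (2019). Poisson PCA: Poisson measurement error corrected PCA, with application to microbiome data. arXiv:1904.11745.
- Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.
- Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. *Atti della Reale Accademia dei Lincei*, 22.
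- Lin, K. Z., Lei, J., and Roeder, K. (2020). Exponential-family embedding with application to cell developmental trajectories for single-cell RNA-seq data. Preprint; published in *JASA*, 116 (2021).
- Liu, L. T., Dobriban, E., and Singer, A. (2018). ePCA: high dimensional exponential family PCA. *Annals of Applied Statistics*, 12.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16.
- Pauwels, E., Putinar, M., and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. *Foundations of Computational Mathematics*, 21.
- Townes, F. W., Hicks, S. C., Aryee, M. J., and Irizarry, R. A. (2019). Feature selection and dimension reduction for single-cell RNA-Seq based on a multinomial model. *Genome Biology*, 20.
- Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11.
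- Zhang, M. J., Ntranos, V., and Tse, D. (2020). Determining sequencing depth in a single-cell RNA-seq experiment. *Nature Communications*, 11.

## A Proofs

Appendices A.1–A.4 prove the four results of Section 5 in order. The published results we use are stated in Appendix B. Constants $c,C$ may change from line to line. Define

$$m(u)=\big(M(u),\nabla M(u)\big)=\int(1,x)\,e^{u^\top x}d\mu(x).$$

The matrix with rows $m,\partial_1m,\dots,\partial_km$ is the Gram matrix of $1,x_1,\dots,x_k$ under $e^{u^\top x}d\mu$. It is invertible when $\mu$ is not supported on a hyperplane. In that case, no nonzero $a\in\mathbb C^{k+1}$ satisfies $a^\top m=0$ on an open set.

### A.1 Proof for Theorem 5.1

**Lemma A.1.** *Let $\mu$ be regular and $O$ open and convex. If a smooth map $\Phi:O\to\mathbb R^{k+1}$ satisfies*

$$\{\Phi(y)-\Phi(y')\}^\top m(y+y')=0,\qquad y,y'\in O,\tag{A.1}$$

*then $\Phi$ is constant.*

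*Proof.* **Step 1:** (Exponential polynomials). Differentiating (A.1) in $y'_l$ gives

$$\{\Phi(y)-\Phi(y')\}^\top\partial_lm(y+y')=\partial_l\Phi(y')^\top m(y+y').$$

Together with (A.1), these equations form an invertible linear system for $\Phi(y)-\Phi(y')$. Hence, with $u=y+y'$, there are smooth matrices $B_l(u)$ such that

$$\Phi(u-y')=\Phi(y')+\sum_lB_l(u)\,\partial_l\Phi(y').$$

Fix $y_0\in O$, let $y'$ range over a small ball about $y_0$, and differentiate repeatedly in $u$ at $u=2y_0$. The coordinates of the right side, as functions of $y'$, remain in one finite-dimensional space. So the partial derivatives of all orders of the coordinates of $\Phi$ span a finite-dimensional space near $y_0$. Each coordinate then solves a linear constant-coefficient differential equation in each variable, and is locally an exponential polynomial. By analytic continuation,

$$\Phi(y)=\sum_\alpha e^{\alpha^\top y}\Phi_\alpha(y)$$

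on $O$, with finitely many $\alpha\in\mathbb C^k$ and polynomial $\Phi_\alpha$. Extending $\Phi$ by this formula, we have

$$\Phi(y)^\top m(u)=\Phi(u-y)^\top m(u)\quad\text{for all }y,u\in\mathbb C^k.\tag{A.2}$$

**Step 2:** (Nonzero exponents). Suppose $\Phi_\alpha\neq0$ for some $\alpha\ne0$. Comparing the coefficients of $e^{\alpha^\top y}$ in (A.2) gives

$$e^{\alpha^\top u}\,\Phi_\alpha(y)^\top m(u)=\Phi_{-\alpha}(u-y)^\top m(u).$$

Take the terms of degree $\max(\deg\Phi_\alpha,\deg\Phi_{-\alpha})$ in $y$ and evaluate them at a generic $y$. This gives $a_1,a_2\in\mathbb C^{k+1}$, not both zero and therefore both nonzero, with

$$e^{\alpha^\top u}\,a_1^\top m(u)=a_2^\top m(u).\tag{A.3}$$

Suppose $\operatorname{Im}\alpha\ne0$, and choose a real $w$ with $a_2^\top m(iw)\ne0$. The function $t\mapsto a_2^\top m(iw+it\operatorname{Im}\alpha)$ is the Fourier transform of a nonzero compactly supported complex measure on the line. By (A.3) it decays exponentially as $t\to+\infty$, which contradicts Lemma B.1. So $\alpha$ is real. Taking real or imaginary parts for real $u$, we may assume that $a_1,a_2$ are real. By uniqueness of Laplace transforms, (A.3) now says that $\mu$ is of binomial type, a contradiction. Hence $\Phi$ is a polynomial.

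**Step 3:** (Polynomials). Suppose $\Phi$ has degree $d\ge1$, with homogeneous parts $\Phi^{(d)},\Phi^{(d-1)},\dots$. Expand

$$\{\Phi(s+u/2)-\Phi(-s+u/2)\}^\top m(u)=0$$

in powers of $s$. If $d$ is odd, the terms of degree $d$ give $\Phi^{(d)}(s)^\top m(u)=0$ for all $u$. Then $\Phi^{(d)}=0$, a contradiction.

If $d$ is even, write $\Phi^{(d)}=(f,\xi)$ with $f$ scalar, and let $J_s$ be the Jacobian matrix of $\xi$ at $s$. The terms of degree $d-1$, divided by $M(u)$, give

$$\nabla f(s)^\top u+(J_su)^\top\nabla K(u)+2\,\Phi^{(d-1)}(s)^\top(1,\nabla K(u))=0.$$

Let $h(w)=\max_{x\in\operatorname{supp}\mu}w^\top x$. The convex functions $K(tw)/t$ converge to $h(w)$ as $t\to\infty$, so $\nabla K(tw)\to\nabla h(w)$ for almost every $w$. Putting $u=tw$, dividing by $t$ and letting $t\to\infty$, we obtain

$$\nabla f(s)^\top w+(J_sw)^\top\nabla h(w)=0\quad\text{for almost every }w.\tag{A.4}$$

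The width $\|w\|_\mu=h(w)+h(-w)$ is a norm. Adding (A.4) at $w$ and at $-w$ shows that its derivative along the vector field $w\mapsto J_sw$ vanishes almost everywhere. Since the norm is Lipschitz, it is preserved by the flow $e^{tJ_s}$.

The linear isometries of a norm form a compact group, so they preserve a common inner product $(\cdot,\cdot)_\mu$. Every $J_s$ is skew for this inner product. The form $(\partial_a\partial_b\xi(s),c)_\mu$ is then symmetric in the directions $(a,b)$ and skew in $(b,c)$, which forces it to vanish. As $\xi$ is homogeneous of degree $d\ge2$, we get $\xi=0$. Then (A.4) gives $f=0$, so $\Phi^{(d)}=0$, a contradiction. $\square$

*Proof of Theorem 5.1.* **Step 1:** (Smoothness). Let $e_y(x)=e^{y^\top x}\in L^2(\mu)$. Let $\mathcal A\subset L^2(\mu')$ be the space of affine functions, and set $f_y(x)=\ell(y)+v(y)^\top x\in\mathcal A$. By (5.1), there is a linear isometry $V$ on the closed span of $\{e_y:y\in O\}$ with $Ve_y=e^{f_y}$. Hence $y\mapsto e^{f_y}$ is smooth into $L^2(\mu')$.

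The orthogonal projection of $e^f$ onto $\mathcal A$ is the gradient of $f\mapsto\int e^fd\mu'$ on $\mathcal A$. This function has positive definite Hessian, so its gradient is a diffeomorphism onto an open set. Therefore $y\mapsto f_y$ is smooth.

Differentiating gives $V(x_le_y)=(\partial_lf_y)e^{f_y}$. The functions $e_y,x_1e_y,\dots,x_ke_y$ are linearly independent, and hence so are $1,\partial_1f_y,\dots,\partial_kf_y$. It follows that $\dim\mathcal A=k+1$, so $\mu'$ is not supported on a hyperplane. It also follows that $v$ and $\ell$ are smooth and that the Jacobian matrix of $v$ is invertible.

**Step 2:** (Rigidity). Suppose $\mu$ is not of binomial type, and let $\xi(y)$ be any fixed column of the inverse Jacobian of $v$. The operator $\xi(y)^\top\nabla_y-\xi(y')^\top\nabla_{y'}$ annihilates every function of $v(y)+v(y')$. Applying it to the logarithm of (5.1) shows that $\Phi=(-\xi^\top\nabla\ell,\ \xi)$ satisfies (A.1). By Lemma A.1, $\Phi$ is constant. This holds for every column, so $v$ and $\ell$ are affine.

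**Step 3:** (Converse). Suppose $\mu$ is of binomial type, and let $a_1,a_2$ be the coefficient vectors of $\ell_1,\ell_2$. Then (A.3) holds. The vector field $\Psi(y)=e^{\alpha^\top y}a_1-e^{-\alpha^\top y}a_2$ therefore satisfies

$$\{\Psi(y)+\Psi(y')\}^\top m(y+y')=0.$$

So the flow $(\dot b,\dot y)=\Psi(y)$ preserves $e^{b+b'}M(y+y')$. Starting from $(0,y)$ for $y\in O$, it exists for a short time and gives solutions $(\ell,v)$ of (5.1). The function $\ell_1$ is nonzero and vanishes somewhere on the support, so $\nabla\ell_1\ne0$. Hence the $y$-component of $\Psi$ is not affine, and the maps $v$ cannot be affine at all small times. $\square$

### A.2 Proof for Theorem 5.2

We first show that the initialization places a reparameterization of the truth inside $\mathcal T$. We then show that the linearized model is coercive there, and combine this with (4.2).

Let $\delta=(p/n)^{1/2}$ and $E^{(a)}=\hat S^{(a)}-\mathbb E\hat S^{(a)}$, with the expectation taken given the parameters. Let $H_p$ be the empirical distribution of the $Y_j$, and let $W_1$ denote the Wasserstein distance. Let $\mathcal P$ be the space of matrices $e^{b_j+b_{j'}}\kappa(Y_j+Y_{j'})$, $j\ne j'$, with $\kappa$ a polynomial of degree at most $2D$.

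**Lemma A.2** (Concentration). *With probability tending to one:*

1. *$W_1(H_p,H)\le p^{-1/(k+3)}$;*
2. *$\|E^{(a)}\|_{\rm op}\le Cp\delta$ for $a=1,2$;*
3. *$\max_{j,l}|p^{-1}\sum_{j'}E^{(2)}_{j'j}\tilde S_{j'l}|\le C\delta\sqrt{\log p}$;*
4. *$|\langle E^{(2)},W\rangle|\le\delta\|W\|$ for all $W\in\mathcal P$.*

*Proof.* Partitioning into cubes of side $p^{-1/(k+2)}$ gives $\mathbb EW_1(H_p,H)\le Cp^{-1/(k+2)}$, which implies (1).

For (2), truncate the centered counts at $\sigma_*=C(\sqrt{\lambda\log p}+\log p)$ and recenter them. Each count is truncated with probability at most $p^{-10}$, and recentering moves it by at most $C\sqrt\lambda\,p^{-5}$. Since $\lambda p\asymp n/p\ge\log^3p$, Lemma B.2 gives

$$\lambda\|E^{(a)}\|_{\rm op}\le C\big(\sqrt{\lambda p}+\sigma_*\sqrt{\log p}\big)\le C\sqrt{\lambda p}.$$

For (3), condition on the first subsample. Each sum is a centered combination of independent Poisson variables whose coefficients and total variance are $O(1/(\lambda p))$. Apply Bernstein's inequality and a union bound.

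For (4), the projection of $E^{(2)}$ onto $\mathcal P$ has expected squared norm at most $C(2D+1)^k/n=o(\delta^2)$. $\square$

We work on this event from now on, so the remaining arguments are deterministic. Let $\nu=H*H$, which is supported on $2U$.

**Lemma A.3** (Polynomials). *For polynomials $\kappa$ of degree at most $D$,*

$$\sup_{2U}|\partial^\gamma\kappa|\le C_\gamma D^{2k+2|\gamma|}\|\kappa\|_{L^2(\nu)}.$$

*Moreover, $p^{-2}\sum_{j,j'}\kappa(Y_j+Y_{j'})^2=(1+o(1))\|\kappa\|^2_{L^2(\nu)}$ uniformly in $\kappa$, with or without the diagonal terms.*

*Proof.* By Lemma B.3, $|\kappa|$ is at least half its maximum on the part of $2U$ within distance $c/D^2$ of a maximizer $u$. This part has $\nu$-measure at least $cD^{-4k}$, as one sees by taking both summands near $u/2$. This proves the bound for $\gamma=0$, and Lemma B.3 gives the other cases. The second claim follows because every fixed power of $D$ is $o(1/W_1(H_p,H))$ and $o(p)$. $\square$

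**Lemma A.4** (Initialization). *The search in Step 4 has $p^{o(1)}$ candidates. For large $p$, there is a $C$-bounded reparameterization $(b^*,Y^*,\mu^*)$ of the truth that satisfies the linear constraint in (4.1) and*

$$\max_j|z_j^*-z_j^0|+\|M^*-M^0\|_{\rm a}=o(1).$$

*Proof.* **Step 1:** (Columns). Let $r_0=\lceil\log p\rceil$. Rounding $Y_{j'}$ to a grid with at most $r_0$ points gives a matrix $S'$ of rank at most $r_0$ whose entries are within $Cr_0^{-1/k}$ of those of $S$. Let $T$ be the best rank-$r_0$ approximation of $\hat S^{(1)}$. Expanding $\|T-\hat S^{(1)}\|_F^2\le\|S'-\hat S^{(1)}\|_F^2$ gives

$$\|T-S'\|_F\le2\|S-S'\|_F+2\sqrt{2r_0}\,\|\hat S^{(1)}-S\|_{\rm op}.$$

Hence $\|\tilde S-S\|_F\le Cp(\log p)^{-1/k}$.

By Lemma A.2(1), at least $c\epsilon^{2k}p$ genes $l$ satisfy $|Y_l-Y_j|\le\epsilon^2$. By Markov's inequality, one of them has $|\tilde S_{\cdot l}-S_{\cdot l}|_p\le\epsilon^2$. For this gene, $e^{b_j-b_l}\tilde S_{\cdot l}$ is within $C\epsilon^2$ of $S_{\cdot j}$. The definition of $\check S_j$ and Lemma A.2(3) now give, for every $j$,

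$$|\check S_j-S_{\cdot j}|_p^2\le C\epsilon^4+C\delta\sqrt{\log p}+C/p\le\epsilon^2 .$$

**Step 2:** (Groups). The true columns of the centers are $2\epsilon$-separated, and $S_{\cdot j}$ is Lipschitz in $z_j$. So there are at most $C\epsilon^{-k-1}$ groups, and at most $\exp\{C\epsilon^{-k-1}\log(1/\epsilon)\}=p^{o(1)}$ candidates.

Let $j^\circ$ be the center of gene $j$. Then $|S_{\cdot j}-S_{\cdot j^\circ}|_p\le6\epsilon$. The $l$th entry of this difference is $e^{b_l}$ times a uniformly Lipschitz function of $Y_l$. Since $H_p\to H$ and $H$ has full support in $U$, the entries are uniformly $o(1)$. By symmetry, giving each gene the true parameters of its center changes every entry of $S$ by $o(1)$. Rounding to the grids does the same. Thus some candidate has criterion $o(1)$, and

$$\max_j|S(b^0,Y^0,M^0)_{\cdot j}-S_{\cdot j}|_p=o(1).\tag{A.5}$$

**Step 3:** (Passing to the limit). It suffices to prove the remaining claim along a subsequence of any given sequence of realizations with $p\to\infty$. Choose the subsequence so that $\mu\to\mu_\infty\in\mathcal M$ and $\mu^0\to\mu'$. Choose it also so that the triples $(Y_j,Y_j^0,b_j^0-b_j)$ converge in empirical distribution to a law $\Pi$, and as a set, in Hausdorff distance, to $\Sigma\supset\operatorname{supp}\Pi$. By (A.5) and continuity,

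$$M_\infty(y+y')=e^{\beta+\beta'}M'(w+w')\tag{A.6}$$

for all $(y,w,\beta)\in\Sigma$ and $(y',w',\beta')\in\operatorname{supp}\Pi$.

The support of $\Pi$ projects onto $U$. Select one of its points $(y,v(y),\ell(y))$ over each interior point $y$. By Theorem 5.1, $v$ and $\ell$ are affine, $v$ is invertible, and $\log M'$ is strictly convex. For any $(y,w,\beta)\in\Sigma$, (A.6) then gives

$$\beta+\log M'(w+\cdot)=\ell(y)+\log M'(v(y)+\cdot)$$

on an open set. Taking gradients yields $w=v(y)$, and then $\beta=\ell(y)$. Therefore $Y^0_j-v(Y_j)$ and $b_j^0-b_j-\ell(Y_j)$ tend to zero uniformly in $j$.

For a reparameterization $(v_p,\ell_p)$, the linear constraint in (4.1) is a linear system with matrix $p^{-1}\sum_j(1,Y_j^\top)^\top(1,Y_j^{0\top})$. This matrix has an invertible limit. So the system has a unique solution, which tends to $(v,\ell)$. The corresponding measures $\mu^*$ live in a fixed compact set and converge to $\mu'$. Dominated convergence of the Taylor coefficients gives $\|M^*-M^0\|_{\rm a}\to0$. $\square$

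**Lemma A.5** (Coercivity). *Fix $C_0$. There is $c>0$ such that the following holds for large $p$ and every $C_0$-bounded reparameterization, with $m^*=(M^*,\nabla M^*)$. If $\Delta_1,\dots,\Delta_p\in\mathbb R^{k+1}$ satisfy $\sum_j\Delta_j(1,Y_j^{*\top})=0$, and $\kappa$ is a polynomial of degree at most $D$, then*

$$\frac1{p^2}\sum_{j\ne j'}\Big\{(\Delta_j+\Delta_{j'})^\top m^*(Y^*_j+Y^*_{j'})+\kappa(Y_j^*+Y^*_{j'})\Big\}^2\ge c\,|\Delta|_p^2 .$$

*Proof.* **Step 1:** (Setup). Undoing the affine map $v$ transforms $\Delta$ linearly and preserves the degree of $\kappa$. We may therefore take $Y^*=Y$, with $\mu^*$ a scaled translate of $\mu$.

If the lemma fails, there is a sequence with $p\to\infty$ and $|\Delta|_p=1$ along which the left side tends to zero. Pass to a subsequence on which $\mu^*$ converges to a regular measure, and replace $m^*$ by its uniform limit $m$. By the triangle inequality and Lemma A.3, $\|\kappa\|_{L^2(\nu)}$ is bounded, and the diagonal terms may be included at a cost of $o(1)$.

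Along a further subsequence, $\kappa$ converges weakly in $L^2(\nu)$ to some $\bar\kappa$, and the vector measures $p^{-1}\sum_j\Delta_j\delta_{Y_j}$ converge weakly. By the Cauchy–Schwarz inequality, their limit has a density $\bar\Delta\in L^2(H)$. This density is orthogonal to the affine functions.

**Step 2:** (The weak limits vanish). Test the expression in braces against Lipschitz functions of $(Y_j,Y_{j'})$. In the term involving $\kappa$, Lemmas A.2(1) and A.3 allow sums to be replaced by integrals. We obtain

$$\{\bar\Delta(y)+\bar\Delta(y')\}^\top m(y+y')+\bar\kappa(y+y')=0\quad\text{almost everywhere on }U\times U.$$

Apply $\partial/\partial y_l-\partial/\partial y'_l$ in the sense of distributions on the interior. This removes $\bar\kappa$ and shows that the distribution $\Phi=\partial_l\bar\Delta$ satisfies (A.1). For a test function $\chi$, it follows that

$$\Phi(y)^\top\!\int m(y+y')\chi(y')\,dy'=\int\Phi(y')^\top m(y+y')\chi(y')\,dy',$$

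and the right side is smooth in $y$. The vectors $m(y+y')$, $y'\in U$, span $\mathbb R^{k+1}$. So, near any given $y$, we can choose $k+1$ test functions for which the integrals on the left form an invertible matrix. Thus $\Phi$ is smooth, and Lemma A.1 shows that it is constant. Hence $\bar\Delta$ is affine. Orthogonality gives $\bar\Delta=0$, and then $\bar\kappa=0$.

**Step 3:** (The cross terms vanish). The product measures converge weakly to zero, so $p^{-2}\sum_{j,j'}(\Delta_j^\top m)(\Delta_{j'}^\top m)\to0$, where $m$ is evaluated at $Y_j+Y_{j'}$. Next,

$$p^{-2}\sum_{j,j'}\Delta_j^\top(m\kappa)(Y_j+Y_{j'})=p^{-1}\sum_j\Delta_j^\top\psi(Y_j)+o(1),\qquad\psi(y)=\int(m\kappa)(y+y')\,dH(y').$$

The supremum and the Lipschitz constant of $\psi$ are at most a fixed power of $D$. So the last sum is at most $\|\psi\|_{L^2(H)}+o(1)$ in absolute value.

Fix $\eta>0$, and choose a compact set $U'$ in the interior of $U$ with $H(U\setminus U')\le\eta$. By the Cauchy–Schwarz inequality, the part of $\psi$ coming from $y'\notin U'$ has $L^2(H)$ norm at most $C\sqrt\eta$. By convexity, $U+U'$ is a compact subset of the interior of $2U$, so the density of $\nu$ is bounded below on it. The part of $\psi$ coming from $U'$ is therefore uniformly bounded. It also tends to zero pointwise, because $\kappa\to0$ weakly. Hence $\|\psi\|_{L^2(H)}\to0$.

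Expanding the square now shows that the left side of the lemma is at least

$$\frac2p\sum_j\Delta_j^\top\Big\{\int(mm^\top)(Y_j+y')\,dH(y')\Big\}\Delta_j-o(1).$$

The matrix in braces is positive definite, uniformly over $Y_j\in U$. This contradicts the choice of the sequence. $\square$

*Proof of Theorem 5.2.* **Step 1:** (Linearization). Take the reparameterization of Lemma A.4 and put $\omega^*=(b^*,Y^*,M^*_D)$. For fixed $\rho$ and large $p$, we have $\omega^*\in\mathcal T$. Since $\|M^*-M_D^*\|_{\rm a}\le(C/D)^D=o(n^{-2})$, the entries of $S(\omega^*)-S$ are $o(n^{-2})$. Define

$$\Delta=z^*-\hat z,\qquad t=|\Delta|_p,\qquad\kappa=M^*_D-\hat M,$$

$$W=dS(\hat\omega)[\omega^*-\hat\omega],\qquad W^*=dS(\omega^*)[\omega^*-\hat\omega].$$

The matrix $S(z,f)$ is linear in $f$, so

$$W^*=d_zS(z^*,M_D^*)[\Delta]+S(z^*,\kappa),\qquad W=d_zS(\hat z,\hat M)[\Delta]+S(\hat z,\kappa).$$

On the relevant cube, $\|\cdot\|_{\rm a}$ controls derivatives of every fixed order. Also $\max_j|\Delta_j|$ and $\|\kappa\|_{\rm a}$ are at most $C\rho$. By the mean value theorem, the $(j,j')$ entries of $W-W^*$ and of $S(\omega^*)-S(\hat\omega)-W^*$ are at most $C\rho(|\Delta_j|+|\Delta_{j'}|)$ in absolute value. Hence

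$$\|W-W^*\|+\|S(\omega^*)-S(\hat\omega)-W^*\|\le C\rho t.\tag{A.7}$$

Both $z^*$ and $\hat z$ satisfy the linear constraint in (4.1), and $\max_j|Y^0_j-Y^*_j|=o(1)$. So the projection of $\Delta$ onto the affine functions of $Y^*$ has norm $o(t)$. Applying Lemma A.5 to the remainder gives

$$t\le C\|W^*\|.\tag{A.8}$$

The constants in (A.7) and (A.8) do not depend on $\rho$. For $\rho_0$ small enough, they imply

$$\langle S(\omega^*)-S(\hat\omega),W\rangle\ge\tfrac12\|W^*\|^2.\tag{A.9}$$

**Step 2:** (Noise). Expand $f(y+y')$ in monomials. For $z,z'\in[-R-1,R+1]^{k+1}$, each first derivative of $e^{b+b'}f(y+y')$ then has the form $\sum_ic_i\varphi_i(z)\chi_i(z')$, with $|\varphi_i|,|\chi_i|\le1$ and $\sum_i|c_i|\le C\|f\|_{\rm a}$. Each term contributes a rank-one matrix. By Lemma A.2(2), for any gene parameters $z_1,\dots,z_p$ in this cube,

$$|\langle E^{(2)},d_zS(z,f)[\Delta]\rangle|\le C\|f\|_{\rm a}\,p^{-1}\|E^{(2)}\|_{\rm op}\,t\le C\|f\|_{\rm a}\,\delta t.$$

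Since

$$W-S(z^*,\kappa)=d_zS(\hat z,\hat M)[\Delta]-\int_0^1d_zS(\hat z+s\Delta,\kappa)[\Delta]\,ds,$$

this part of $W$ contributes at most $C\delta t$.

The remaining part $S(z^*,\kappa)$ has norm at most $\|W^*\|+Ct$. Its entries are $e^{b_j+b_{j'}}e^{\ell(Y_j)+\ell(Y_{j'})}$ times a bounded polynomial of degree at most $D$ in $Y_j+Y_{j'}$. Truncating the second exponential at degree $D$ shows that it is entrywise within $o(n^{-2})$ of a member of $\mathcal P$. Lemma A.2(2) and (4), together with (A.8), now give

$$|\langle E^{(2)},W\rangle|\le C\delta\|W^*\|+C/n.$$

**Step 3:** (Conclusion). Take $\omega=\omega^*$ in (4.2). With (A.9) and Step 2, this gives

$$\tfrac12\|W^*\|^2\le C\delta\|W^*\|+C/n.$$

Hence $\|W^*\|\le C\delta$, and $t\le C\delta$ by (A.8). The running time follows from Lemma A.4 and the remarks in Section 4.2. We also record that

$$\|S(z^*,\kappa)\|\le C\delta.\tag{A.10}$$

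$\square$

### A.3 Proof for Proposition 5.3

Partition $\mathbb R^k$ into cubes of side $\eta=(c_1p/N)^{1/2}\to0$. Reveal the cube containing each $Y_j$, and reveal $Y_j$ itself if that cube is not contained in $U$. With probability tending to one, $p'\ge p/2$ genes remain hidden. Conditionally, they are independent, with densities at most $R^2\eta^{-k}$ on their cubes.

For two configurations consistent with the revealed information, the log-likelihood ratio of one read is at most $C\eta$ in absolute value. Its Kullback–Leibler divergence is therefore at most $C\eta^2$. So the conditional mutual information between the hidden vectors and the reads is at most $CN\eta^2$, which is at most $p/4$ for small $c_1$.

Fix a value of $\hat Y$. Its affine images, restricted to the hidden genes, form a subspace of $\mathbb R^{kp'}$ of dimension at most $k(k+1)$. The product of the cubes has diameter at most $\eta\sqrt{kp}$. Its points within $c_2\eta\sqrt p$ of the subspace are thus covered by $(C/c_2)^{k(k+1)}$ Euclidean balls of radius $2c_2\eta\sqrt p$. By the volume formula, each ball has conditional probability at most $(Cc_2)^{kp'}$. For small $c_2$ and large $p$, their total probability is at most $e^{-p}$.

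By Fano's inequality, the conditional probability that the loss is below $c_2^2\eta^2$ is at most $(p/4+\log2)/p$. This is below $1/3$ for large $p$, which proves the claim. $\square$

### A.4 Proof for Corollary 5.4

**Step 1:** (Moments). The linear constraint in (4.1) gives $u_0=2p^{-1}\sum_jY^*_j\in2v(U)$. By (A.10) and Lemma A.3, for $|\gamma|\le2r$,

$$|\partial^\gamma(\hat M-M^*)(u_0)|\le CD^{2k+4r}\delta=o(\varepsilon_n).$$

The estimated matrix is thus within $o(\varepsilon_n)$ of $\int\phi\phi^\top e^{u_0^\top x}d\mu^*$. The kernel of this matrix consists of the polynomials of degree at most $r$ that vanish on the lines $L_1,\dots,L_q$ carrying $\mu^*$. Its other eigenvalues are bounded below, because $\mu$ is comparable to $G$ and the reparameterization is $C$-bounded. Let $P$ project onto the kernel. The Davis–Kahan theorem gives $\|\hat P-P\|_{\rm op}=o(\varepsilon_n)$.

In the proof of Lemma A.4, $\mu^*$ and $\mu^0$ have the same subsequential limits. Since $\mu$ is comparable to $G$, it follows that $\operatorname{supp}\mu^*\subset\mathbb B$ for large $p$. So every $L_s$ is accepted.

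**Step 2:** (Accepted lines). Fix $x\in2\mathbb B$. For each $s$, choose an affine function with unit gradient that vanishes on $L_s$ and equals $\operatorname{dist}(x,L_s)$ at $x$. The product of these functions lies in the kernel and has bounded coefficients. Hence

$$\prod_s\operatorname{dist}(x,L_s)\le C|P\phi(x)|.$$

On an accepted line, this product is at most $C\varepsilon_n$ along a segment of length at least $2$.

Take a small constant $\eta$. The points within $\eta$ of two different lines $L_s$ occupy length at most $C\eta\le1$ of this segment. Every other point of the segment is within $C\varepsilon_n$ of some $L_s$. So one line $L_s$ is within $C\varepsilon_n$ of two points of the segment that are at least $1/(2q)$ apart. The accepted line is therefore within $C\varepsilon_n$ of $L_s$.

The $L_s$ are separated by a constant, so a maximal $\sqrt{\varepsilon_n}$-separated family contains exactly one line near each of them. Finally, two of the $L_s$ that meet do so at an angle bounded below. The closest points of their estimates are then within $C\varepsilon_n$ of the intersection. $\square$

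## B Auxiliary results

**Lemma B.1** (Logarithmic integral; Koosis, 1988, Chapter III). *If $f$ is the Fourier transform of a nonzero compactly supported complex measure on $\mathbb R$, then $\int\log|f(t)|\,(1+t^2)^{-1}dt>-\infty$.*

**Lemma B.2** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $Z$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\sigma_*$. Suppose that $\max_j\sum_{j'}\mathbb EZ_{jj'}^2\le\sigma^2$. Then, for a universal constant $C$ and all $t\ge0$,*

$$\mathbb P(\|Z\|_{\rm op}>C\sigma+t)\le p\exp\{-t^2/(C\sigma_*^2)\}.$$

**Lemma B.3** (Markov's inequality; Wilhelmsen, 1974). *For a compact convex set $Q\subset\mathbb R^k$ with nonempty interior, there is $C_Q$ such that every polynomial $\kappa$ of degree at most $D$ satisfies $\sup_Q|\nabla\kappa|\le C_QD^2\sup_Q|\kappa|$.*
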